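\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Meas}{\mathcal M}
\newcommand{\Mplus}{\mathcal M^+}
\newcommand{\En}{\mathcal E_\delta}
\newcommand{\CE}{\mathcal{CE}(\rho_0,\rho_1)}
\newcommand{\CEHF}{\mathcal{CE}_{H,F}(\rho_0,\rho_1)}
\newcommand{\AHF}{\mathcal A(H,F)}
\newcommand{\define}[1]{\textbf{#1}}

\title{A short existence proof for path constrained\\ unbalanced optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Path constrained unbalanced optimal transport looks for a curve of measures that has
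least Wasserstein--Fisher--Rao energy among those obeying a time-dependent affine
constraint. Bauer, Charon, Needham and Nishino proved that such a curve exists as soon
as one competitor has finite energy. Their proof combines Fenchel--Rockafellar duality
with Rockafellar's formula for the conjugate of an integral functional. We give a short
proof of the same theorem that uses no convex analysis and no lower semicontinuity
theorem. The momentum and the source term are replaced by a single Cauchy--Schwarz
inequality for the curve. This inequality bounds the mass, survives weak limits, and
gives back a momentum and a source through the Riesz theorem in Hilbert space. The
proof also works on every compact Riemannian manifold, parallelizable or not.
\end{abstract}

\section{Introduction}

\paragraph{Background:}
Benamou and Brenier \cite{BB00} expressed the quadratic optimal transport cost as the
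least kinetic energy of a flow carrying one probability measure to another. If the flow
may also create and destroy mass at a quadratic price, one obtains the
Wasserstein--Fisher--Rao (WFR), or Hellinger--Kantorovich, distance between measures
of arbitrary mass \cite{CPSV18,KMV16,LMS18}. Bauer, Charon, Needham and Nishino
\cite{BCNN24} added integral constraints that the evolving measure has to obey at
intermediate times. Their model covers a prescribed total mass, prescribed moments and
moving obstacles.

\paragraph{Central Goal:}
The main theorem of \cite{BCNN24} says that this \define{constrained unbalanced optimal
transport problem} has a minimizer whenever its value is finite. We prove that theorem,
under the same hypotheses, in about a page and from textbook facts only.

\paragraph{Motivation:}
The proof in \cite{BCNN24} follows the treatment of the unconstrained case in
\cite{CPSV18}. It builds an auxiliary problem on a space of test functions, checks the
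qualification condition of the Fenchel--Rockafellar theorem, and computes two convex
conjugates. One conjugate is identified with the energy by Rockafellar's theorem on
integral functionals \cite[Theorem 5]{Roc71}. The other is identified with the
constraint by means of a separate result on disintegration in time
\cite[Proposition 2.4]{BCNN24}. The only other proof we know of is that of
\cite[Theorem 3.5]{NBNC25}, which treats more general constraints with continuous data
by the same scheme. The appeal to \cite{Roc71} is also the reason why the manifold
version \cite[Theorem 5.4]{BCNN24} assumes parallelizability. That excludes $S^2$, where
the area measures of three-dimensional convex bodies live.

Related problems have been solved by the direct method, for example in \cite{DNS09} and,
with a penalty in place of a hard constraint, in \cite{BF20}. In that approach one takes
weak limits of the measure together with its momentum and source. One then needs the
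lower semicontinuity of the energy as a functional of vector measures, along with
results on the time regularity of solutions of the continuity equation; see
\cite[Propositions 2.2, 2.4 and 2.6]{BF20}. Our proof also starts from a minimizing
sequence, but it needs none of these results.

\paragraph{Mathematical Model:}
Let $\Omega\subset\R^n$ be compact with $C^1$ boundary and let $\delta>0$. For smooth
densities, the problem is to minimize
\[
 \int_0^1\!\!\int_\Omega\frac{|\omega|^2+\delta^2\zeta^2}{2\rho}\,dx\,dt
 \quad\text{subject to}\quad
 \partial_t\rho+\nabla\cdot\omega=\zeta,\qquad
 \int_\Omega H(t,x)\rho(t,x)\,dx=F(t),
\]
where $\rho$ runs from $\rho_0$ to $\rho_1$ and no mass crosses $\partial\Omega$.
Definition~\ref{def:problem} gives the formulation for measures.

\paragraph{Main Contributions:}
Our first contribution is a new proof of \cite[Theorem 4.3]{BCNN24}.

\begin{theorem*}[Existence of minimizers; Theorem~\ref{thm:main}]
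Suppose that $H:[0,1]\times\Omega\to\R^d$ is continuous and $F:[0,1]\to\R^d$ is
integrable. Whenever two positive Radon measures on $\Omega$ are joined by a constrained
path of finite energy, they are joined by a constrained path of minimal energy.
\end{theorem*}

By Cauchy--Schwarz, a path of given energy satisfies an inequality, \eqref{eq:CS} below,
in which $\omega$ and $\zeta$ no longer appear. We discard $\omega$ and $\zeta$ and keep
only this inequality. Tested on functions of time, it gives both the compactness of a
minimizing sequence and the disintegration of its limit. It involves only integrals of
continuous functions, so it holds for the limit too. There it says that a certain linear
functional on a Hilbert space is bounded, and the vector representing that functional is
the optimal pair of momentum and source.

The ingredients have a history. Describing the kinetic energy of a curve by a weighted
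dual Sobolev norm, and recovering a velocity from the Riesz theorem, is classical for
probability measures: see \cite{DG87}, the proof of \cite[Theorem 8.3.1]{AGS08}, and
\cite{EMR15}. In the unbalanced setting this Hilbert space viewpoint is due to
Kondratyev, Monsaingeon and Vorotnikov \cite{KMV16}; see also \cite{MV20}, where the
Riesz theorem supplies the velocity of a limit curve. Our mass bound is a weak form of
the one in \cite[Lemma 2.2]{KMV16}, which is proved there for narrowly continuous curves
by the same absorption argument. What we add is the observation that, for measures on
space-time, the one inequality \eqref{eq:CS} carries the whole constrained existence
proof.

Since we take limits of scalar measures only, the topology of the tangent bundle plays
no role. This gives an extension that is anticipated, but left open, in
\cite[Section 5]{BCNN24}.

\begin{theorem*}[Existence of minimizers on manifolds; Theorem~\ref{thm:manifold}]
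The preceding theorem remains true when $\Omega$ is replaced by any compact Riemannian
manifold.
\end{theorem*}

\paragraph{Future Directions:}
Our argument concerns existence only, and does not produce the dual formula for the
minimal energy that comes with the proof in \cite{BCNN24}. It would be natural to adapt
it to the constraints on $\omega$ and $\zeta$ studied in \cite{NBNC25}, and to noncompact
domains, where one has to prevent mass from escaping to infinity.

\section{Preliminaries}

We keep $\Omega$ and $\delta>0$ as above and write $Q=[0,1]\times\Omega$. For a compact
metric space $X$, the symbols $\Meas(X)$ and $\Mplus(X)$ stand for the signed and the
positive Radon measures on $X$. All of these are finite. We fix
$\rho_0,\rho_1\in\Mplus(\Omega)$.

\subsection{The Wasserstein--Fisher--Rao energy}

The next two definitions are those of \cite{CPSV18,BCNN24}.

\begin{definition}[Continuity equation]
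The set $\CE$ consists of the triples
$\mu=(\rho,\omega,\zeta)\in\Mplus(Q)\times\Meas(Q)^n\times\Meas(Q)$ such that
\begin{equation}\label{eq:CE}
 \int_Q\partial_t\phi\,d\rho+\int_Q\nabla\phi\cdot d\omega+\int_Q\phi\,d\zeta
 =\int_\Omega\phi(1,\cdot)\,d\rho_1-\int_\Omega\phi(0,\cdot)\,d\rho_0
 \qquad\text{for all }\phi\in C^1(Q).
\end{equation}
\end{definition}

\begin{definition}[WFR energy]\label{def:energy}
Let $\mu=(\rho,\omega,\zeta)$ have density $(a,b,c)$ with respect to some
$\lambda\in\Mplus(Q)$. Its \define{energy} is
\[
 \En(\mu)=\int_Q f_\delta(a,b,c)\,d\lambda,\qquad
 f_\delta(a,b,c)=
 \begin{cases}
  (|b|^2+\delta^2c^2)/(2a), & a>0,\\
  0, & (a,b,c)=(0,0,0),\\
  +\infty, & \text{otherwise.}
 \end{cases}
\]
As $f_\delta$ is $1$-homogeneous, every choice of $\lambda$ gives the same number.
\end{definition}

\subsection{Finite energy triples as vectors in a Hilbert space}\label{sec:hilbert}

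For $\rho\in\Mplus(Q)$, let $\langle\cdot,\cdot\rangle_\rho$ and $\|\cdot\|_\rho$ be the
inner product and the norm of $L^2(\rho;\R^{n+1})$. If $\En(\mu)<\infty$, then $(b,c)$
vanishes $\lambda$-a.e.\ on $\{a=0\}$. The function $u=(b,\delta c)/a$, which is defined
$\rho$-a.e., therefore satisfies
\begin{equation}\label{eq:u}
 (\omega,\delta\zeta)=u\rho,\qquad \En(\mu)=\tfrac12\|u\|_\rho^2 .
\end{equation}
Conversely, any $u\in L^2(\rho;\R^{n+1})$ is $\rho$-integrable, so the first identity in
\eqref{eq:u} defines measures $\omega$ and $\zeta$. The second then follows by taking
$\lambda=\rho$. Thus triples of finite energy are the same thing as pairs $(\rho,u)$ with
$u\in L^2(\rho;\R^{n+1})$. For $\phi\in C^1(Q)$ put
\[
 D\phi=(\nabla\phi,\ \phi/\delta),\qquad
 L_\rho(\phi)=\int_\Omega\phi(1,\cdot)\,d\rho_1-\int_\Omega\phi(0,\cdot)\,d\rho_0
 -\int_Q\partial_t\phi\,d\rho .
\]
In this notation the continuity equation \eqref{eq:CE} reads
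\begin{equation}\label{eq:CEu}
 L_\rho(\phi)=\langle u,D\phi\rangle_\rho\qquad\text{for all }\phi\in C^1(Q).
\end{equation}

\section{The WFR problem with time-dependent constraints}

We say that $\rho\in\Mplus(Q)$ \define{disintegrates in time}, and write
$\rho=dt\otimes\rho_t$, if there is a Borel family $(\rho_t)$ in $\Mplus(\Omega)$ such
that $\int_Qh\,d\rho=\int_0^1\int_\Omega h(t,x)\,d\rho_t(x)\,dt$ for all bounded Borel
functions $h$. The problem posed in \cite[Definition 4.1]{BCNN24} is the following.

\begin{definition}[Constrained WFR problem]\label{def:problem}
Given $H:Q\to\R^d$ and $F:[0,1]\to\R^d$, let $\AHF$ be the set of all $\rho\in\Mplus(Q)$
that disintegrate in time and satisfy
\begin{equation}\label{eq:constraint}
 \int_\Omega H(t,x)\,d\rho_t(x)=F(t)\qquad\text{for a.e. }t\in[0,1].
\end{equation}
Let $\CEHF$ be the set of $(\rho,\omega,\zeta)\in\CE$ with $\rho\in\AHF$. An element of
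$\CEHF$ is a \define{finite energy path} if its energy is finite, and a \define{minimal
energy path} if moreover it minimizes $\En$ over $\CEHF$.
\end{definition}

\subsection{Existence of minimizers}

\begin{theorem}[Existence of minimizers; {\cite[Theorem 4.3]{BCNN24}}]\label{thm:main}
Suppose that $\rho_0,\rho_1\in\Mplus(\Omega)$, $H\in C(Q;\R^d)$ and
$F\in L^1([0,1];\R^d)$. If $\CEHF$ contains a finite energy path, then it contains a
minimal energy path.
\end{theorem}

The proof uses three standard facts; see \cite[Chapters 5 and 7]{Fol99} for the first
two.
\begin{itemize}
\item[(A)] \emph{Measures on a compact metric space $X$.} Every sequence in $\Mplus(X)$
of bounded mass has a subsequence that converges weakly, that is, against all continuous
functions, to an element of $\Mplus(X)$. A measure $\nu\in\Meas(X)$ is positive
(respectively zero) if $\int\psi\,d\nu\ge0$ (respectively $=0$) for all continuous
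$\psi\ge0$.
\item[(B)] \emph{The Riesz theorem.} A linear functional of norm at most $r$ on a linear
subspace of a Hilbert space has the form $\langle u,\cdot\rangle$, for some $u$ in the
closure of that subspace with $\|u\|\le r$.
\item[(C)] \emph{Disintegration.} If the marginal of $\rho\in\Mplus(Q)$ on $[0,1]$ has a
Lebesgue density, then $\rho$ disintegrates in time. (Multiply the conditional
probabilities given by \cite[Theorem 5.3.1]{AGS08} by that density.)
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write the infimum of $\En$ over $\CEHF$ as $r^2/2$, with $0\le r<\infty$. Choose finite
energy paths $(\rho^k,u^k)$ such that $r_k:=\|u^k\|_{\rho^k}\to r$. By \eqref{eq:CEu}
and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
 |L_{\rho^k}(\phi)|\le r_k\,\|D\phi\|_{\rho^k}\qquad\text{for all }\phi\in C^1(Q).
\end{equation}
The vectors $u^k$ will not be used again.

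\medskip\noindent\emph{Step 1: bounding the mass.}
Let $\psi\in C([0,1])$ be nonnegative with $\int_0^1\psi\,dt=1$, and take
$\phi(t,x)=\int_t^1\psi(s)\,ds$. Then $\phi(0,\cdot)=1$, $\phi(1,\cdot)=0$,
$\partial_t\phi=-\psi$ and $|D\phi|\le1/\delta$. With
$K:=2\rho_0(\Omega)+\sup_kr_k^2/\delta^2$, inequality \eqref{eq:CS} and
$xy\le(x^2+y^2)/2$ give
\[
 \int_Q\psi(t)\,d\rho^k\ \le\ \rho_0(\Omega)+\frac{r_k}{\delta}\sqrt{\rho^k(Q)}
 \ \le\ \frac K2+\frac{\rho^k(Q)}2 .
\]
The choice $\psi=1$ shows that $\rho^k(Q)\le K$, so the right-hand side is at most $K$.
Hence, for every nonnegative $\psi\in C([0,1])$,
\begin{equation}\label{eq:tested}
 \int_Q\psi(t)\,d\rho^k\le K\int_0^1\psi\,dt
 \qquad\text{and}\qquad
 \int_Q\psi(t)H(t,x)\,d\rho^k=\int_0^1\psi F\,dt .
\end{equation}
The first relation follows by rescaling $\psi$. The second is the constraint
\eqref{eq:constraint} integrated against $\psi$.

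\medskip\noindent\emph{Step 2: passing to the limit.}
By (A), a subsequence of $(\rho^k)$ converges weakly to some $\rho\in\Mplus(Q)$. The
measure $\rho^k$ enters \eqref{eq:CS} and \eqref{eq:tested} only through the integrals
of the continuous functions $\partial_t\phi$, $|D\phi|^2$, $\psi$ and $\psi H$. So
\eqref{eq:tested} holds for $\rho$, and
\begin{equation}\label{eq:CSlimit}
 |L_\rho(\phi)|\le r\,\|D\phi\|_\rho\qquad\text{for all }\phi\in C^1(Q).
\end{equation}
By the first relation in \eqref{eq:tested} and (A), the marginal of $\rho$ on $[0,1]$ is
at most $K\,dt$. Thus $\rho=dt\otimes\rho_t$ by (C). The second relation now says that
the integrable function $t\mapsto\int_\Omega H(t,x)\,d\rho_t(x)-F(t)$ has zero integral
against every continuous $\psi\ge0$. By (A) it vanishes a.e., so $\rho\in\AHF$.

\medskip\noindent\emph{Step 3: recovering the momentum and the source.}
By \eqref{eq:CSlimit}, $L_\rho(\phi)=0$ whenever $D\phi=0$ $\rho$-a.e. Therefore
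$D\phi\mapsto L_\rho(\phi)$ is a well-defined linear functional on the subspace
$\{D\phi:\phi\in C^1(Q)\}$ of $L^2(\rho;\R^{n+1})$, and its norm is at most $r$. By (B)
there is $u\in L^2(\rho;\R^{n+1})$ with $\|u\|_\rho\le r$ and
$L_\rho(\phi)=\langle u,D\phi\rangle_\rho$ for all $\phi\in C^1(Q)$. This is the
continuity equation \eqref{eq:CEu}, endpoint conditions included. The triple defined by
$(\omega,\delta\zeta)=u\rho$ thus belongs to $\CEHF$, and by \eqref{eq:u} its energy is
at most $r^2/2$. It is a minimal energy path.
\end{proof}

\begin{remark}[Time-independent constraints]
For $H=H(x)$ and constant $F=C$, \cite[Definition 3.2]{BCNN24} asks for
\eqref{eq:constraint} at every $t$. This defines the same set of paths: on the
exceptional null set, replace $\rho_t$ by one fixed member of the family that does
satisfy the constraint. So Theorem~\ref{thm:main} also gives \cite[Theorem 3.4]{BCNN24}.
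\end{remark}

\begin{remark}[Other constraints]
The constraint entered the proof only by being inherited by the weak limit $\rho$. The
theorem therefore holds with $\AHF$ replaced by any subset of $\Mplus(Q)$ that is closed
under weak limits of sequences, convex or not.
\end{remark}

\section{The constrained problem on compact Riemannian manifolds}

Let $M$ be a compact Riemannian manifold of dimension $m$, and now put
$Q=[0,1]\times M$. We use the setting of \cite[Section 5]{BCNN24}, identifying covectors
with vectors through the metric.

\begin{definition}[Constrained WFR problem on $M$]
A \define{momentum field} is a bounded linear functional $\omega$ on the space of
continuous time-dependent vector fields $\beta(t,x)\in T_xM$. It has density $b$ with
respect to $\lambda\in\Mplus(Q)$ if $b$ is a $\lambda$-integrable Borel vector field and
$\omega(\beta)=\int_Q\langle b,\beta\rangle\,d\lambda$ for all $\beta$. The continuity
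equation on $M$ is \eqref{eq:CE} with $\omega(\nabla\phi)$ as its second term.
Definitions~\ref{def:energy} and~\ref{def:problem} carry over with $M$ in place of
$\Omega$ and with $|b|$ the Riemannian norm.
\end{definition}

\begin{theorem}[Existence of minimizers on compact manifolds]\label{thm:manifold}
Suppose that $\rho_0,\rho_1\in\Mplus(M)$, $H\in C([0,1]\times M;\R^d)$ and
$F\in L^1([0,1];\R^d)$. If $\CEHF$ contains a finite energy path, then it contains a
minimal energy path.
\end{theorem}

\begin{proof}
Replace $L^2(\rho;\R^{n+1})$ by the space of Borel fields $u(t,x)\in T_xM\times\R$ with
$\int_Q|u|^2\,d\rho<\infty$, taken modulo equality $\rho$-a.e. This is a Hilbert space.
Indeed, split $M$ into finitely many Borel sets, each inside a chart, and orthonormalize
the coordinate frame on each of them. The resulting Borel frame identifies the space
isometrically with $L^2(\rho;\R^{m+1})$.

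Section~\ref{sec:hilbert} and the proof of Theorem~\ref{thm:main} now apply word for
word. They use only that $Q$ is a compact metric space, that $C^1$ functions of $t$ are
test functions, and that $\partial_t\phi$ and
$|D\phi|^2=|\nabla\phi|^2+\phi^2/\delta^2$ are continuous on $Q$ for $\phi\in C^1(Q)$.
None of this involves the frame.
\end{proof}

\begin{example}[Area measures of convex bodies]
Take $M=S^{d-1}$ with $d\ge2$, $H(t,x)=x$ and $F=0$. The constraint
$\int x\,d\rho_t=0$ is the closure condition satisfied by area measures of convex
bodies; see \cite[Example 5.5]{BCNN24}. Suppose that $\rho_0$ and $\rho_1$ satisfy it.
As in \cite[Theorem 1]{KMV16} and \cite[Theorem 4.6]{BCNN24}, set
$\rho_t=(1-2t)^2\rho_0$ for $t\le\frac12$ and $\rho_t=(1-2t)^2\rho_1$ for $t>\frac12$,
with $\omega=0$ and $\zeta=dt\otimes\partial_t\rho_t$. This path obeys the continuity
equation and the constraint, and its energy is $4\delta^2(\rho_0(M)+\rho_1(M))$. By
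Theorem~\ref{thm:manifold}, $\rho_0$ and $\rho_1$ are joined by a minimal energy path.
This holds in every dimension, in particular on the non-parallelizable sphere $S^2$.
\end{example}

\end{document}
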